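# EXACT FINITE-STEP EQUIVALENCE WITHOUT PROPORTIONAL HESSIANS: FROM MINIMIZERS TO SADDLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A change of coordinates can sometimes turn a mirror-descent step into a Euclidean gradient step with the same objective and the same step size $\eta$. A recent theorem constructs such coordinates near a minimizer where the Hessians of the objective and the regularizer are proportional. We remove this assumption. Let $c_{\max}$ be the largest eigenvalue of the objective Hessian relative to the mirror Hessian. For analytic problems, a unique normalized analytic coordinate map exists near every nondegenerate minimizer, for every $\eta<1/c_{\max}$. It also exists for almost every step size in the whole stable range $\eta<2/c_{\max}$, and near every nondegenerate saddle for almost every $\eta<1/c_{\max}$. Polynomial counterexamples show that the first threshold is sharp and that "almost every" cannot be replaced by "every" in the other two statements. At a minimizer, the maps have a common domain as $\eta\to0$, and they converge to the continuous coordinate map whenever the mirror geometry is flat.

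## 1 INTRODUCTION

Mirror descent measures its steps with a regularizer $R$, while gradient descent measures them with the Euclidean norm. When are these two methods one algorithm, written in two coordinate systems?

For flows, the question has been studied through reparameterizations that make the metric $\nabla^2R$ Euclidean (Amid & Warmuth, 2020; Li et al., 2022). For finite steps, such reparameterizations give approximate agreement (Ghai et al., 2022). When the objective $f$ is a strictly convex quadratic, mirror descent is exactly gradient descent in dual coordinates, but on a different objective (Wang & Garg, 2026, Theorem 5).

The closest work is Anonymous (2026), which keeps the dimension, the objective, and the step size fixed. That paper shows that a coordinate map valid for all objectives must be affine. Its main existence result, Theorem 2, constructs an objective-dependent analytic map near a stationary point $x_0$ under the conditions

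$$\nabla^2f(x_0)=c\,\nabla^2R(x_0),\qquad 0<\eta c<1.$$

In dimension two or more, the first condition fails for a generic problem. It requires the relative condition number to be exactly one.

We show that this condition can be dropped, with no nonresonance condition in its place. We then ask what happens at larger steps and at saddles. Both cases involve small divisors, and we solve them for almost every step size. From Anonymous (2026) we borrow the inverse form of the equation, the coefficient norm, and the idea of placing the unbounded derivative inside a gradient. Our counting of small divisors adapts the method of Siegel (1942) and Brjuno (1971).

Section 2 presents the existence results and the counterexamples. Section 3 describes the limit $\eta\to0$. Section 4 lists what remains open. Appendix A contains the formal statements and proofs.

## 2 FINITE-STEP EQUIVALENCE

Throughout, $R$ and $f$ are real analytic near $x_0\in\mathbb R^d$, and

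$$M_0=\nabla^2R(x_0)\succ0,\qquad \nabla f(x_0)=0,\qquad \det\nabla^2f(x_0)\ne0.$$

Let $c_1\le\dots\le c_d$ be the eigenvalues of $M_0^{-1}\nabla^2f(x_0)$. The mirror step is

$$m(x)=(\nabla R)^{-1}\big(\nabla R(x)-\eta\nabla f(x)\big).$$

A map $x=q(u)$ identifies this step with a gradient step on $f\circ q$ when

$$q\big(u-\eta Dq(u)^T\nabla f(q(u))\big)=m(q(u)).\tag{1}$$

For the inverse map $p=q^{-1}$, this reads

$$Dp^T\,(p-p\circ m)=\eta\nabla f.\tag{2}$$

We call $\eta>0$ *solvable* if (1) has exactly one real-analytic germ of solution with

$$q(0)=x_0,\qquad Dq(0)=M_0^{-1/2}.$$

### 2.1 Existence near a nondegenerate stationary point

Our main result has three parts.

| Stationary point | Solvable step sizes | Proof |
|---|---|---|
| Any minimizer ($c_1>0$) | every $\eta\in(0,1/c_d)$ | Theorem 2 |
| Any minimizer ($c_1>0$) | almost every $\eta\in(0,2/c_d)$ | Theorem 6 |
| Any signature | almost every $\eta>0$ with $\eta c_d<1$ | Theorem 7 |

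The exceptional null sets depend only on $c_1,\dots,c_d$. The theorem of Anonymous (2026) is the case $c_1=c_d$ of the first row. The second row reaches the step size at which the minimizer loses linear stability. In the first two rows the neighborhoods can be chosen invariant, so entire trajectories correspond.

### 2.2 Why exceptional step sizes remain

Proposition 8 gives polynomial problems for which (1) has no smooth invertible solution near $x_0$. One has $\eta c_d=1$, so the interval in the first row cannot be extended. For every pair $0<c_1<c_2$, there is also a planar example with $1<\eta c_2<4/3$. A third example is a three-dimensional saddle with $\eta c_d<1$. The exceptional sets in the last two rows therefore cannot be removed.

## 3 THE CONTINUOUS LIMIT OF THE FINITE-STEP MAPS

Dividing (2) by $\eta$ and letting $\eta\to0$ leads to

$$Dp^TDp\,(\nabla^2R)^{-1}\nabla f=\nabla f.\tag{3}$$

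This equation says that the mirror flow of $f$ is the Euclidean gradient flow of $f$ in the coordinates $p$.

At a minimizer, Theorem 2 shows that (3) has a unique normalized analytic solution $p_0$. It also shows that

$$p_\eta=p_0+O(\eta)$$

on a neighborhood independent of $\eta$. Thus the mirror flow is locally the gradient flow of $f$ for a flat metric, even when $\nabla^2R$ is curved. Brooks & Maas (2022) characterize the vector fields that are gradients of a given function for some metric, without requiring flatness.

Suppose now that $\nabla^2R$ is flat. The normalized continuous map $p_R=q_R^{-1}$ is analytic and satisfies $Dp_R^TDp_R=\nabla^2R$. It therefore solves (3), and $p_0=p_R$ by uniqueness. The exact connecting map introduced by Anonymous (2026) then satisfies

$$\Phi_{R,f,\eta}=p_\eta\circ q_R=\mathrm{id}+O(\eta).$$

## 4 DISCUSSION AND CONCLUSION

Near a nondegenerate minimizer of an analytic problem, mirror descent with $\eta<1/c_d$ is always gradient descent in other coordinates. Conditioning and curvature place no restriction on this equivalence. Obstructions appear at larger stable steps and at saddles, but in the ranges of Section 2.1 they affect only a null set of step sizes.

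The results are local, and the proofs use analyticity. We do not determine the exceptional sets exactly. Degenerate stationary points, saddles with $\eta c_d>1$, and continuation over a whole basin of attraction are not settled here.

## A MATHEMATICAL FOUNDATIONS

We first reduce the linearized equation to matrices of size at most $d$. We then prove the three existence results in the order of Section 2, and finish with the counterexamples.

For vectors and multi-indices, $|\cdot|$ is the $\ell^1$ norm. The dot product is bilinear. The order of a series is its lowest degree. The letter $K$ denotes a positive constant that may change from line to line. We write $A\lesssim B$ for $A\le KB$, and $A\asymp B$ when both directions hold. These constants never depend on a degree or a multi-index.

### A.1 The Linearized Equation

Choose an orthogonal $O$ that diagonalizes $M_0^{-1/2}\nabla^2f(x_0)M_0^{-1/2}$. Use $O^TM_0^{1/2}(x-x_0)$ and $O^Tu$ as new coordinates, and discard the affine part of $R$ and the constant term of $f$. Equations (1)–(3) keep their form, and now

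$$x_0=0,\qquad M_0=I,\qquad \nabla^2f(0)=C=\operatorname{diag}(c_i).$$

Set

$$\delta_i=\eta c_i,\qquad \lambda_i=1-\delta_i,\qquad \Lambda=\operatorname{diag}(\lambda_i),\qquad z_\beta=\lambda^\beta.$$

Then $Dm(0)=\Lambda$. We seek $p=\mathrm{id}+r$ with $r$ of order at least two.

We will also use the rescaled data $R_\varepsilon(x)=\varepsilon^{-2}R(\varepsilon x)$ and $f_\varepsilon(x)=\varepsilon^{-2}f(\varepsilon x)$, whose mirror step is $m_\varepsilon(x)=\varepsilon^{-1}m(\varepsilon x)$. On any fixed polydisc these depend holomorphically on small $\varepsilon$, and $m_0=\Lambda$. A solution for one $\varepsilon\ne0$ gives a solution of the original problem.

Write $r^{(n)}$ for the homogeneous part of degree $n$. The degree-$n$ part of (2) prescribes $Lr^{(n)}$ in terms of the data and lower-degree parts of $r$, where

$$Lr=r-r\circ\Lambda+Dr^T(I-\Lambda)x.\tag{4}$$

For $|\beta|\ge3$, consider the fields $\sum_{i:\beta_i>0}a_ix^{\beta-e_i}e_i$, which we identify with vectors $a$. Every vector monomial of degree at least two belongs to exactly one such space, and $\nabla x^\beta$ corresponds to $a=\beta$. The last term of (4) acts by $a_i\mapsto\beta_i\,\delta\cdot a-\delta_ia_i$. Hence $L$ preserves this space and acts on it by

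$$L_\beta=\operatorname{diag}(\Delta_i)+\beta\delta^T,\qquad \Delta_i=\lambda_i-\lambda^{\beta-e_i},\tag{5}$$

with indices restricted to $\beta_i>0$. Its determinant is

$$\det L_\beta=\prod_i\Delta_i+\sum_i\beta_i\delta_i\prod_{j\ne i}\Delta_j.\tag{6}$$

If no $\Delta_i$ vanishes, this equals $\Theta\prod_i\Delta_i$, where $\Theta=1+\sum_i\beta_i\delta_i/\Delta_i$. If also $\Theta\neq0$, then

$$L_\beta^{-1}\beta=\Big(\frac{\beta_i}{\Delta_i\Theta}\Big)_i,\qquad L_\beta^{-1}v=\Big(\frac{v_i}{\Delta_i}\Big)_i-\Big(\sum_j\frac{\delta_jv_j}{\Delta_j}\Big)L_\beta^{-1}\beta.\tag{7}$$

When every $L_\beta$ is invertible, (2) has a unique normalized formal solution, and its coefficients are real. Solvability then reduces to convergence.

Without proportional Hessians, $\Delta_i$ can be zero or negative. The next lemma shows that the determinant still cannot vanish. The matrix $\eta^{-1}L_\beta$ is polynomial in $\eta$, so it is defined at $\eta=0$.

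**Lemma 1 (Absence of resonances).** *If $c_1>0$ and $0\le\eta<1/c_d$, then $\eta^{-1}L_\beta$ is invertible for every $|\beta|\ge3$.*

*Proof.* First let $\eta>0$. List each $\lambda_i$ exactly $\beta_i$ times, as $0<t_0\le\dots\le t_n<1$. Here $n\ge2$. The product $z=z_\beta$ satisfies

$$z<t_0t_k\le t_k^2\qquad(k\ge1).$$

If $z<t_0^2$, every $\Delta_i$ is positive, and so is (6). Otherwise $t_0$ occurs only once in the list. If $z=t_0^2$, one $\Delta_i$ is zero and the rest are positive, so (6) is again positive.

Suppose $z>t_0^2$. No $\Delta_i$ vanishes. Put

$$\mu=t_1\cdots t_n,\qquad h(t)=\frac{1/t-1}{1-z/t^2}.$$

Since $z=t_0\mu$, we have $z<\mu^2<t_k^2$ for $k\ge1$, and

$$1+h(t_0)=\frac{1-\mu}{t_0-\mu}=-h(\mu).$$

Expanding the product of the numbers $1+(1/t_k-1)$ gives $\sum_{k\ge1}(1/t_k-1)<1/\mu-1$. Also $1-z/t_k^2>1-z/\mu^2>0$. Therefore

$$\Theta=\sum_{k\ge1}h(t_k)-h(\mu)<0.$$

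At $\eta=0$, the matrix has the form (5) with $\Delta_i$ replaced by $\beta\cdot c-2c_i$ and $\delta_i$ by $c_i$. List the $c_i$ with multiplicity as $s_0\ge\dots\ge s_n$, and let $S=s_1+\dots+s_n$. For $k\ge1$ we have $S>s_k$, so $s_0+S-2s_k>0$. If $S\ge s_0$, the determinant is positive as before. If $S<s_0$, then

$$\Theta=\sum_{k\ge1}s_k\Big(\frac1{s_0+S-2s_k}-\frac1{s_0-S}\Big)<0.\qquad\square$$

### A.2 Existence at Every Nondegenerate Minimizer

To reach the limit $\eta\to0$, we use a norm that counts one derivative up to degree $1/\eta$ and none beyond it.

**Theorem 2 (Finite-step coordinates on a common neighborhood).** *Suppose $c_1>0$. Every $\eta\in(0,1/c_d)$ is solvable, and (3) has a unique normalized analytic solution $p_0$. For each $\eta_0\in(0,1/c_d)$, there is a neighborhood $X$ of $x_0$ such that, for all $\eta\in[0,\eta_0]$, the map $p_\eta$ is a diffeomorphism of $X$ onto its image, $m(X)\subset X$, and*

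$$\sup_X|p_\eta-p_0|\le K\eta.$$

*Proof.* We bound the inverse of the linear part, solve the rescaled equation by contraction, and compare the fixed points. All constants are uniform in $\eta\in[0,\eta_0]$.

**The linear estimate.** Let $\|s\|$ be the sum of the absolute values of all Taylor coefficients of a scalar, vector, or matrix series. This norm is submultiplicative. Define

$$\theta_n=\min(n,1/\eta),\qquad \|r\|_\eta=\sum_{n\ge2}\theta_n\|r^{(n)}\|,\qquad \mathcal L=\eta^{-1}L,$$

with $\theta_n=n$ at $\eta=0$. Note that $\|r\|\lesssim\|r\|_\eta$. We claim that

$$\|\mathcal L^{-1}(v+\eta\nabla s)\|_\eta\lesssim\|v\|+\|s\|\tag{8}$$

for $v$ of order at least two and $s$ of order at least three.

Let $n=|\beta|-1$. Since $-\log\lambda_j\asymp\eta$, there is an $n_0$ such that $-\log(z_\beta/\lambda_i^2)\asymp n\eta$ for $n\ge n_0$. In these degrees

$$\Delta_i/\eta\asymp\theta_n,\qquad \Theta\gtrsim n/\theta_n,$$

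including the limit $\eta=0$. Formula (7) gives $|\eta L_\beta^{-1}\beta|\lesssim1$ and $\|\eta L_\beta^{-1}\|\lesssim1/\theta_n$. For the finitely many blocks with $n<n_0$, the same bounds follow from Lemma 1 and compactness of $[0,\eta_0]$. Summing over blocks and using $\eta\theta_n\le1$ proves (8).

**The nonlinear estimates.** Write $m_\varepsilon=\mathrm{id}-\eta V$. The field $V$ is jointly analytic in $x$ and $\eta$, and equals $(\nabla^2R_\varepsilon)^{-1}\nabla f_\varepsilon$ at $\eta=0$. Moreover,

$$\|V-Cx\|+\|DV-C\|+\|\nabla f_\varepsilon-Cx\|\lesssim\varepsilon.$$

For small $\varepsilon>0$, each component of $m_\varepsilon$ and of $\Lambda x$ has norm at most $\sigma=1-\eta c_1/2$. Define

$$\mathcal D_\varepsilon r=\frac{r-r\circ m_\varepsilon}{\eta},\qquad \mathcal J_\varepsilon r=D(r\circ m_\varepsilon),$$

with $\mathcal D_\varepsilon r=Dr\,V$ at $\eta=0$. Then

$$\begin{aligned}\|\mathcal D_0r\|+\|\mathcal J_0r\|&\lesssim\|r\|_\eta,\\ \|(\mathcal D_\varepsilon-\mathcal D_0)r\|+\|(\mathcal J_\varepsilon-\mathcal J_0)r\|&\lesssim\varepsilon\|r\|_\eta.\end{aligned}\tag{9}$$

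This is immediate at $\eta=0$. For $\eta>0$, it suffices to check a monomial $x^\alpha$ of degree $n$. Comparison with the geometric series and its derivative gives

$$n\sigma^{n-1}\lesssim\theta_n,\qquad \eta\, n(n-1)\sigma^{n-2}\lesssim\theta_n.$$

The first line of (9) follows from this and $(1-\lambda^\alpha)/\eta\lesssim\theta_n$. The second follows from the telescoping bounds

$$\|m_\varepsilon^\alpha-(\Lambda x)^\alpha\|\lesssim\varepsilon\eta\, n\sigma^{n-1},$$

$$\|D(m_\varepsilon^\alpha)-D((\Lambda x)^\alpha)\|\lesssim\varepsilon\eta\big(n(n-1)\sigma^{n-2}+n\sigma^{n-1}\big).$$

**Contraction.** Equations (2) and (3) both read $Dp^T\mathcal D_\varepsilon p=\nabla f_\varepsilon$. Substituting $Dp=\mathcal J_\varepsilon p+\eta D(\mathcal D_\varepsilon p)$ and $p=\mathrm{id}+r$ gives

$$V-\nabla f_\varepsilon+\mathcal L_\varepsilon r+Q(r)=0,$$

where

$$\mathcal L_\varepsilon r=Dm_\varepsilon^T\mathcal D_\varepsilon r+(\mathcal J_\varepsilon r)^TV+\eta\nabla(V\cdot\mathcal D_\varepsilon r),$$

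$$Q(r)=(\mathcal J_\varepsilon r)^T\mathcal D_\varepsilon r+\tfrac\eta2\nabla(\mathcal D_\varepsilon r\cdot\mathcal D_\varepsilon r).$$

Here $\mathcal L_0=\mathcal L$. Consider

$$T_\eta(r)=-\mathcal L^{-1}\big[V-\nabla f_\varepsilon+(\mathcal L_\varepsilon-\mathcal L)r+Q(r)\big].$$

By (8) and (9), its constant and linear parts have norm $O(\varepsilon)$, and its quadratic part comes from a uniformly bounded bilinear map. For small $\varepsilon$, it maps a ball $\|r\|_\eta\le K\varepsilon$ into itself with Lipschitz constant at most $1/2$. Both $\varepsilon$ and the radius are independent of $\eta$. Its fixed point $r_\eta$ gives an analytic solution, which is unique by Lemma 1.

On $X=(-1/2,1/2)^d$ we have $Dr_\eta=O(\varepsilon)$, so $p_\eta$ is a diffeomorphism onto its image. The bound by $\sigma\le1$ on the components of $m_\varepsilon$ gives $m_\varepsilon(X)\subset X$.

**The limit.** Divide $\varepsilon$ by three. By uniqueness this rescales $p_0$, which is now holomorphic on the polydisc of radius three. The residual $Dp_0^T\mathcal D_\varepsilon p_0-\nabla f_\varepsilon$ is jointly analytic for $|x_i|\le2$ and $0\le\eta\le\eta_0$. It has order at least two in $x$ and vanishes at $\eta=0$, so its norm is $O(\eta)$. By (8),

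$$\|T_\eta(r_0)-r_0\|_\eta\lesssim\eta.$$

Since $\|r_0\|_\eta\le\|r_0\|_0$, the series $r_0$ lies in the contraction ball. Hence $\|r_\eta-r_0\|_\eta\lesssim\eta$. □

### A.3 Small Divisors

The remaining cases require lower bounds on small divisors and an upper bound on their products. For the lower bounds we use the estimate of Pyartli (1969), in the form of Yoccoz (2014, Proposition 0.2). If $g$ is $C^N$ on a compact interval $J$, and $0<a\le\max_{0\le k\le N}|g^{(k)}|\le b$ at every point, then

$$\operatorname{Leb}\{|g|<t\}\le K_N(1+b|J|/a)(t/a)^{1/N}.\tag{10}$$

Set $\omega_i=1/\lambda_i-1$.

**Lemma 3 (Typical step sizes).** *For almost every $\eta>0$, all $\lambda_i$ are nonzero, all $L_\beta$ are invertible, and there is $\tau\ge1$ such that*

$$\Big|\sum_ik_i\log|\lambda_i|\Big|\gtrsim|k|^{-\tau},\qquad |k_0+k\cdot\omega|\gtrsim|k|^{-\tau}\tag{11}$$

*for all $k_0\in\{0,1\}$ and all $k\in\mathbb Z^d$ with $\sum_{i=1}^dk_i\ne0$.*

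*Proof.* As $\eta\to\infty$, each $|\Delta_i|$ grows like $\eta^{|\beta|-1}$, whereas $\beta\delta^T=O(\eta)$. So $\det L_\beta$ is a nonzero polynomial in $\eta$.

Fix a compact interval avoiding the points $1/c_i$. As $c$ ranges over the distinct eigenvalues, the functions $\log|1-\eta c|$ are linearly independent, because their derivatives have distinct poles. Likewise, the functions $(1-\eta c)^{-1}-1$ together with the constant $1$ are independent. After grouping equal eigenvalues, each expression in (11) is a nonzero integer combination from one of these families.

By analyticity and compactness, all combinations with a unit coefficient vector satisfy the hypothesis of (10) with common $N,a,b$. Take $t=|k|^{-\tau}$ with $\tau>Nd$ and apply the Borel–Cantelli lemma. After removing the countably many zeros of the expressions, the finitely many remaining $k$ affect only the constant. □

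Call a function $\kappa\ge1$ on multi-indices of length at least two *sparse* if there are $K_0,\tau\ge1$ and an integer $\ell\ge1$ with the following properties.

- **(S1)** $\kappa(\beta)\le K_0|\beta|^\tau$.
- **(S2)** If $\beta^0,\dots,\beta^\ell$ have distinct lengths and mutual distances at most $s$, then $\min_k\kappa(\beta^k)\le K_0s^\tau$.

Consider a finite rooted tree with labels $\beta_v\in\mathbb N^d$ and sizes $n_v=|\beta_v|-\iota\ge1$, where $\iota\in\{1,2\}$ is fixed. Call it *admissible* if the sizes of the children of each node $v$ sum to at most $n_v$, and each child $w$ satisfies

$$n_w<n_v,\qquad |\beta_v-\beta_w|\le5(n_v-n_w).$$

The following is a variant of the Siegel–Brjuno counting lemma (see Pöschel, 1986, and, for tree expansions, Fauvet et al., 2025).

**Lemma 4 (Products over trees).** *Let $\kappa$ be sparse and $\nu>0$. There is $K_\nu$ such that every admissible tree with $N$ nodes and root size $n$ satisfies*

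$$\prod_v\kappa(\beta_v)\le K_\nu^{N}e^{\nu n}.$$

*Proof.* Fix $s\ge1$ and mark the nodes with $\kappa(\beta_v)>K_0(5s)^\tau$. By (S1), each has size greater than $s$. By (S2), the size drops by more than $s$ across any $\ell+1$ marked nodes on a descending path.

Join each marked node to its nearest marked ancestor. In the resulting forest, the sizes of the children still sum to at most the size of the parent. The forest has at most $n/s$ leaves. Cut the edges directly below its branching nodes, which leaves at most $2n/s$ paths. The size drops along these paths sum to at most $n$, by telescoping. A path with drop $D$ has at most $\ell(1+D/s)$ nodes. So at most $3\ell n/s$ nodes are marked.

Taking $s=2^j$ gives, for any $j_0\ge0$,

$$\sum_v\log\kappa(\beta_v)\le N\log\big(K_0(5\cdot2^{j_0})^\tau\big)+3\ell n\sum_{j\ge j_0}2^{-j}\log\big(K_0(5\cdot2^{j+1})^\tau\big).$$

For large $j_0$, the last term is at most $\nu n$. □

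### A.4 The Whole Stable Range

When the $\lambda_i$ have both signs, the terms of $\Theta$ can cancel in arbitrarily high degree. We handle this by freezing $p\circ m$, which reduces (2) to a scalar Hamilton–Jacobi equation. Solving that equation costs an arbitrarily small part of the domain, and composition with the contraction $m$ recovers it.

Let $\Omega=\operatorname{diag}(\omega_i)$ and $G(y)=\frac12y^T(\Omega+\Omega^2)y$.

**Lemma 5 (The scalar equation).** *Assume the second inequality in (11). Let $\mathbb P$ be a polydisc centered at zero, and let $0<t<1$. For every sufficiently small bounded holomorphic $g$ on $\mathbb P$ of order at least three, the equation*

$$\phi+\tfrac12\nabla\phi\cdot\nabla\phi=G+g\tag{12}$$

*has a unique holomorphic solution $\phi=\frac12y^T\Omega y+O(|y|^3)$ on $t\mathbb P$. The map $g\mapsto\nabla\phi$ is holomorphic for the supremum norms.*

*Proof.* **Formal solution.** Let $\mathcal E=\sum_i\omega_iy_i\partial_i$. The linearization of (12) is $1+\mathcal E$, whose eigenvalues $1+\beta\cdot\omega$ are nonzero. So there is a unique formal solution, and each of its coefficients is a polynomial in finitely many coefficients of $g$.

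Since $\alpha\cdot\omega\ne\omega_i$ for $|\alpha|\ge2$, there is also a formal map $Y=\mathrm{id}+U$, with $U$ of order at least two, such that $\mathcal EY=\nabla\phi\circ Y$. Differentiating (12) gives $(\mathcal E^2+\mathcal E)Y=\nabla(G+g)\circ Y$. In coefficients,

$$(\alpha\cdot\omega-\omega_i)(\alpha\cdot\omega+\omega_i+1)\,U_{i,\alpha}=\big[\partial_ig(y+U)\big]_\alpha.\tag{13}$$

**The divisors.** Let $\kappa(\alpha)$ be the maximum of $1$ and the reciprocal absolute values of the $d$ divisors in (13). Property (S1) follows from (11).

For (S2), take $2d+1$ indices of distinct lengths and mutual distances at most $s$, and suppose the least value of $\kappa$ among them is $\kappa_*>1$. Each of the numbers $\alpha\cdot\omega$ lies within $\kappa_*^{-1/2}$ of one of the $2d$ points $\omega_i$, $-1-\omega_i$. Two lie near the same point, so (11) gives $s^{-\tau}\lesssim\kappa_*^{-1/2}$. Thus $\kappa$ is sparse.

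**Convergence.** Substituting (13) into itself writes $U_{i,\alpha}$ as a finite sum over trees. A node records one use of (13) and is labeled by its multi-index. It carries one divisor and one monomial of $\nabla g$. Each factor of this monomial either remains a coordinate or is replaced by a child. The monomial has degree at least two, so the trees are admissible with $\iota=1$.

Choose $t<t_3<t_2<t_1<t_0<1$ and $\nu=\log(t_1/t_2)$. Let $h$ be the series $\nabla g$ with its coefficients replaced by their absolute values. Lemma 4 gives

$$|U_{i,\alpha}|\le e^{\nu|\alpha|}\widehat U_{i,\alpha},\qquad\text{where}\quad \widehat U=K_\nu\,h(y+\widehat U).$$

Write $\|\cdot\|_{(a)}$ for the coefficient norm weighted by the radii of $a\mathbb P$. Cauchy's estimates give $\|h\|_{(t_0)}\lesssim\sup|g|$. Take $g$ so small that $K_\nu\|h\|_{(t_0)}$ is below $t_0-t_1$ times the least radius of $\mathbb P$. Iterating the equation for $\widehat U$ from zero then preserves the bound $\|\widehat U\|_{(t_1)}\le K_\nu\|h\|_{(t_0)}$. Hence $\|U\|_{(t_2)}\lesssim\sup|g|$.

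For small $g$, the inverse $Y^{-1}$ maps $t_3\mathbb P$ into $\frac12(t_2+t_3)\mathbb P$. So $\nabla\phi=(\mathcal EY)\circ Y^{-1}$ is bounded on $t_3\mathbb P$, uniformly in $g$. Its Taylor polynomials are holomorphic in $g$ and converge on $t\mathbb P$ uniformly in $g$. This proves holomorphic dependence. □

**Theorem 6 (Almost every stable step size).** *Suppose $c_1>0$. Almost every $\eta\in(0,2/c_d)$ is solvable, on neighborhoods invariant under the two updates.*

*Proof.* Take $\eta$ as in Lemma 3, so that $0<|\lambda_i|<1$. We write (2) as a fixed-point equation with compact derivative and apply the implicit function theorem.

**The fixed-point map.** Let $\mathbb D$ be the unit polydisc, and let $\mathcal X$ be the Banach space of bounded holomorphic maps $\mathbb D\to\mathbb C^d$ of order at least two. Choose

$$1<\rho_3<\rho_2<\rho_1<\rho_0<1/\max_i|\lambda_i|.$$

For small $(\varepsilon,r)\in\mathbb C\times\mathcal X$, the map $P=(\mathrm{id}+r)\circ m_\varepsilon$ is close to $\Lambda$ on $\rho_0\mathbb D$. It has an inverse on $\rho_1\Lambda\mathbb D$ that depends holomorphically on $(\varepsilon,r)$.

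Since $\omega_i+\omega_i^2=\delta_i/\lambda_i^2$, the function $g=\eta f_\varepsilon\circ P^{-1}-G$ has order at least three. It vanishes at $(\varepsilon,r)=(0,0)$. Lemma 5 gives $\phi$ on $\rho_2\Lambda\mathbb D$. On $\rho_3\mathbb D$, define

$$\widetilde p=P+\nabla\phi\circ P,\qquad T(\varepsilon,r)=\widetilde p-\mathrm{id}.$$

Because $(I+\Omega)\Lambda=I$, the series $T(\varepsilon,r)$ has order at least two. The map $T$ is holomorphic and $T(0,0)=0$. By the chain rule,

$$D\widetilde p^{\,T}(\widetilde p-P)=\nabla\big[(\phi+\tfrac12\nabla\phi\cdot\nabla\phi)\circ P\big]=\eta\nabla f_\varepsilon.\tag{14}$$

A fixed point of $T(\varepsilon,\cdot)$ therefore solves the rescaled equation (2).

**Its derivative.** The operator $A=D_rT(0,0)$ maps $\mathcal X$ boundedly into the bounded holomorphic maps on $\rho_3\mathbb D$. By Montel's theorem it is compact on $\mathcal X$. Differentiating (14) gives

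$$Ar-r\circ\Lambda+D(Ar)^T(I-\Lambda)x=0.$$

If $Ar=r$, then $Lr=0$, and so $r=0$. By the Fredholm alternative, $I-A$ is invertible. The implicit function theorem gives a fixed point for every small $\varepsilon$.

Uniqueness and reality follow from the invertibility of the $L_\beta$. Finally, $m$ preserves small balls about zero, and the Euclidean update preserves their images under $p$. □

### A.5 Stationary Points of Any Signature

At a saddle, $m$ does not contract, so a loss of domain cannot be recovered. We instead linearize $m$ and estimate the coefficients directly.

We use Siegel's theorem in several variables (see Pöschel, 1986). Let $m$ be a holomorphic germ fixing zero, with invertible diagonal linear part $\Lambda$. If $|\lambda^\alpha-\lambda_i|\gtrsim|\alpha|^{-\tau}$ for all $i$ and all $|\alpha|\ge2$, then $m\circ H=H\circ\Lambda$ for a holomorphic germ $H$ tangent to the identity.

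**Theorem 7 (Finite-step coordinates at saddles).** *For any signs of $c_1,\dots,c_d$, almost every $\eta>0$ with $\eta c_d<1$ is solvable.*

*Proof.* Fix a compact interval $J$ of such step sizes. On $J$, each $\lambda_i$ is positive and different from one. We first show that, for almost every $\eta\in J$, there is a sparse $\kappa$ such that

$$\|L_\beta^{-1}\|\lesssim\frac{\kappa(\beta)}{1+z_\beta},\qquad |L_\beta^{-1}\beta|\lesssim\frac{\kappa(\beta)}{1+z_\beta/|\beta|}.\tag{15}$$

We then deduce convergence from these bounds.

**Blocks with $z_\beta$ small or large.** Write $z=z_\beta$. As $z\to0$,

$$\delta_i/\Delta_i\to1/\lambda_i-1>-\log\lambda_i.$$

As $z\to\infty$,

$$z\delta_i/\Delta_i\to\lambda_i(\lambda_i-1)>\log\lambda_i.$$

The limits and the strict inequalities are uniform on $J$. Multiplying by $\beta_i$ and summing, we find $Z>1$ such that

$$|\Delta_i|\asymp1+z,\qquad \Theta\gtrsim1+\frac{|\beta|}{1+z}\qquad\text{if }z\notin[1/Z,Z].$$

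For these blocks, (7) gives (15) with $\kappa(\beta)=1$. We also set $\kappa=1$ in length two. Call the remaining blocks *central*.

**Central blocks.** Using all $d$ indices, define

$$\Pi_\beta(\zeta)=\frac1{|\beta|}\det\big(\operatorname{diag}(\lambda_i-\zeta/\lambda_i)+\beta\delta^T\big).$$

With $t=1/|\beta|$ and $\xi=\beta/|\beta|$,

$$\Pi_\beta(\zeta)=\Big(t+\sum_i\frac{\xi_i\lambda_i\delta_i}{\lambda_i^2-\zeta}\Big)\prod_j(\lambda_j-\zeta/\lambda_j).$$

This polynomial is nonzero for every $t\in[0,1]$ and every $\xi$ in the unit simplex, because terms with a common pole have residues of the same sign. By compactness, its coefficient norm is $\asymp1$, uniformly in $\beta$ and $\eta\in J$.

As in Lemma 3, $\Pi_\beta(z_\beta)$ is a nonzero rational function of $\eta$. Discard its zeros for all $\beta$. For central blocks set

$$\kappa(\beta)=\max\big(1,|\Pi_\beta(z_\beta)|^{-1}\big).$$

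The block $L_\beta$ is the restriction of the full $d\times d$ matrix at $\zeta=z_\beta$ to an invariant subspace. Since $\beta\delta^T$ has rank one, the adjugate of that matrix is $O(|\beta|)$. The adjugate sends $\beta$ to $(\beta_i\prod_{j\ne i}\Delta_j)_i$, which is also $O(|\beta|)$. Cramer's rule now gives (15).

**Property (S1).** Let $\psi(\eta)=\log z_\beta$. On $J$,

$$-\eta\psi'=\sum_i\beta_i(1/\lambda_i-1)\ge-\psi+|\beta|/K.$$

For large $|\beta|$, it follows that $-\psi'\asymp|\beta|$ wherever $\psi\le\log Z$. So the step sizes for which $\beta$ is central form an interval of length $O(1/|\beta|)$.

On that interval write $g(\eta)=\Pi_\beta(z_\beta)=\sum_{j=0}^d\pi_j(\eta)e^{j\psi}$. Through order $d$, the derivatives of $\pi_j$ are bounded and those of $\psi$ are $O(|\beta|)$. Hence

$$g^{(k)}=(\psi')^k\sum_{j=0}^dj^k\pi_je^{j\psi}+O(|\beta|^{k-1}),\qquad 0\le k\le d.$$

The Vandermonde matrix $(j^k)$ is invertible, so $\max_{k\le d}|\beta|^{-k}|g^{(k)}|\asymp1$ for large $|\beta|$. Apply (10) in the variable $|\beta|\eta$. The subset on which $|g|<|\beta|^{-d(d+1)}$ has measure $O(|\beta|^{-d-1})$, which is summable over $\beta$. By Borel–Cantelli, (S1) holds for almost every $\eta$.

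Fix such an $\eta$ that also satisfies Lemma 3, and use a common exponent $\tau$ in (S1) and (11).

**Property (S2).** Let $\beta^0,\dots,\beta^d$ have distinct lengths and mutual distances at most $s$. Suppose $\kappa_*=\min_k\kappa(\beta^k)>1$. All these blocks are central, and by (11) the points $z_{\beta^k}$ are separated by $\gtrsim s^{-\tau}$.

The coefficients of $\Pi_\beta$ are linear in $(t,\xi)$, so those of $\Pi_{\beta^k}-\Pi_{\beta^0}$ are $O(s/|\beta^0|)$. Using (S1) at $\beta^0$,

$$|\Pi_{\beta^0}(z_{\beta^k})|\lesssim\kappa_*^{-1}+s/|\beta^0|\lesssim s\,\kappa_*^{-1/\tau}.$$

The polynomial $\Pi_{\beta^0}$ has degree at most $d$ and norm $\asymp1$. Lagrange interpolation at these $d+1$ points gives $1\lesssim s^{d\tau+1}\kappa_*^{-1/\tau}$. This is (S2), with a larger exponent.

**Convergence.** By (11), Siegel's theorem applies to $m$. Put $F=\eta f\circ H$ and write $p\circ H=\mathrm{id}+r$. Equation (2) becomes

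$$Lr+Dr^T(r-r\circ\Lambda)=\nabla F-\eta Cx.$$

Let $a_\beta=(r_{i,\beta-e_i})_i$. After symmetrizing the quadratic term, the equation in block $\beta$ is

$$L_\beta a_\beta=F_\beta\,\beta-\frac12\sum_j\sum_{\substack{\alpha+\gamma=\beta\\|\alpha|,|\gamma|\ge2}}r_{j,\alpha}r_{j,\gamma}\,v_{\alpha\gamma},$$

where

$$v_{\alpha\gamma}=(1-z_\gamma)\alpha+(1-z_\alpha)\gamma=(1-z_\gamma)\beta+(z_\gamma-z_\alpha)\gamma.$$

Define $w(\alpha)=(1+z_\alpha)(1+z_\alpha/|\alpha|)$. By symmetry assume $|\gamma|\le|\alpha|$. From (15) and $z_\beta=z_\alpha z_\gamma$,

$$\begin{aligned}w(\beta)\,|L_\beta^{-1}v_{\alpha\gamma}|&\lesssim\kappa(\beta)\Big[(1+z_\beta)(1+z_\gamma)+\Big(1+\frac{z_\beta}{|\beta|}\Big)(z_\alpha+z_\gamma)|\gamma|\Big]\\&\lesssim\kappa(\beta)\,w(\alpha)\,(1+z_\gamma)^2|\gamma|\\&\le\kappa(\beta)\,w(\alpha)\,w(\gamma)\,|\gamma|^2.\end{aligned}$$

Also $|\beta|^2\le4|\alpha|^2$ and $w(\alpha+e_j)\asymp w(\alpha)$. Thus $A_\beta=|\beta|^2w(\beta)|a_\beta|$ satisfies

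$$A_\beta\le K\kappa(\beta)\Big(K^{|\beta|}+\sum_j\sum_{\substack{\beta'+\beta''=\beta+2e_j\\|\beta'|,|\beta''|\ge3}}A_{\beta'}A_{\beta''}\Big).$$

Iteration bounds $A_\beta$ by a sum over full binary trees. The sizes $n=|\beta|-2$ add at each internal node, and

$$|\beta-\beta'|\le|\beta''|+2\le5(|\beta''|-2).$$

So the trees are admissible with $\iota=2$, and each has fewer than $2n$ nodes. By Lemma 4, each contributes at most $K^n$.

A tree is determined by its shape, its leaf labels, and the indices $j$ at internal nodes. The leaf sizes sum to $n$, so there are at most $K^n$ trees. Hence $|a_\beta|\le A_\beta\le K^{|\beta|}$, and $p=(\mathrm{id}+r)\circ H^{-1}$ is a convergent solution of (2). Uniqueness and reality follow from Lemma 3. □

### A.6 Problems Without Finite-Step Coordinates

We finally show that the restrictions in Section 2.1 reflect actual obstructions.

**Proposition 8 (Sharpness).** *In each of the following cases there are polynomials $R$ and $f$, satisfying the assumptions of Section 2, for which no $C^\infty$ local diffeomorphism near $x_0$ solves (2):*

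1. *$d=2$, $c_1=c_2$, and $\eta c_2=1$;*
2. *$d=2$, any prescribed $0<c_1<c_2$, and some $\eta$ with $1<\eta c_2<4/3$;*
3. *$d=3$, $x_0$ a saddle, and $\eta c_d<1$.*

*Proof.* We work in normalized coordinates. The linear part of (2) forces $Dp(0)$ to be orthogonal. Composing $p$ with a Euclidean motion preserves (2), so it suffices to exclude formal solutions $p=\mathrm{id}+r$.

**The endpoint.** Take $\eta=1$ and

$$R=\tfrac12x\cdot x+x_1^2x_2,\qquad f=R-\tfrac13(x_1^3+x_2^3).$$

Then $p\circ m=(x_1^2,x_2^2)+O(|x|^4)$, and (2) reads $\nabla(\frac12p\cdot p-f)=Dp^T(p\circ m)$. Let $(r_1,r_2)$ be the quadratic part of $r$. Degree two gives

$$x_1r_1+x_2r_2=x_1^2x_2.$$

Degree three requires $x_1^2\,dr_1+x_2^2\,dr_2$ to be closed, that is, $x_1\partial_2r_1=x_2\partial_1r_2$. This forces $r_1=Ax_1^2+Bx_2^2$ and $r_2=Bx_1^2+Ex_2^2$. The previous equation then requires both $B=1$ and $B=0$.

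**A common obstruction.** For the other cases take $R=\frac12x\cdot x+x^\beta$ and $f=\frac12x^TCx$. The first nonlinear term of $m$ is $\nabla x^\beta-(\nabla x^\beta)\circ\Lambda$. If all blocks of length below $|\beta|$ are invertible, the lower-degree parts of $r$ vanish, and (2) requires

$$L_\beta a=v,\qquad v_i=\beta_i(1-\lambda^{\beta-e_i}).$$

We choose the eigenvalues so that this system is inconsistent.

**A stable step at a minimizer.** Let $\beta=(2,1)$ and $(\lambda_1,\lambda_2)=(t,s)$. There are no lower blocks, and

$$L_\beta=\begin{pmatrix}2-t-ts&2(1-s)\\1-t&1-t^2\end{pmatrix},\qquad \det L_\beta=(1-t)^2(t+2s+ts).$$

The last factor equals $t>0$ at $\eta c_2=1$, and $\frac23(t-1)<0$ at $\eta c_2=4/3$. It vanishes in between, where $s\ne0$ and $|t|<1$. There the range of $L_\beta$ is spanned by its second column, whose second entry is nonzero. The vector $v$ differs from that column by $(2s(1-t),0)\ne0$, so it is outside the range.

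**A saddle.** Let $\eta=1$, $\beta=(2,1,1)$, and, listing the eigenvalues out of order,

$$\lambda=(\tfrac12,3,b),\qquad b=\frac{39+15\sqrt{65}}{182}\in(0,1).$$

For multipliers $(t,t,t)$, $(t,t,s)$, and $(\lambda_1,\lambda_2,\lambda_3)$, the blocks of length three have determinants

$$(1-t)(3+t),\qquad(1-t)^2(t+2s+ts),\qquad(b-1)(5b+\tfrac32),$$

respectively. None vanishes. In block $\beta$,

$$L_\beta=\begin{pmatrix}\frac32(1-b)&-4&2(1-b)\\ \frac12&1-\frac b4&1-b\\ \frac12&-2&\frac14\end{pmatrix},\qquad v=\begin{pmatrix}2-3b\\1-\frac b4\\ \frac14\end{pmatrix}.$$

Here $\det L_\beta=(91b^2-39b-36)/32=0$. Replacing the third column by $v$ gives determinant $b(18-19b)/8\ne0$. So $v$ is outside the range. □
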